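# Curves and local extreme values: a taut string in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A curve $f$ in $\mathbb R^d$ is observed at $n$ ordered time points in Gaussian noise of known level, with $n$ a power of two. We measure the complexity of a curve by the number of monotone stretches of its projection on a line, averaged over all directions. This is one plus its total curvature divided by $\pi$. For any $0<\varepsilon<1$ we construct a polygon, using $O(nd)$ operations and one convex program, which for every $f$ and with probability at least $1-2/n$

- is no longer than $f$,
- has at most a fraction $\varepsilon$ of spurious stretches, counted over all directions,
- has at most $1/(1-\varepsilon)$ times the complexity of any curve that satisfies the multiresolution criterion.

For curves of bounded length and total curvature and $2\le d\le n$, least squares along this polygon attains the minimax rate $n^{-2/3}+(d/n)^{4/5}$. We also analyse the length penalty with constant weight $\lambda$ in fixed dimension $d\ge2$. It recovers the modality of every continuous curve of finite length and total curvature, in mean over directions, if $n^{2/3}\ll\lambda\ll n$. A straight line shows that the threshold $n^{2/3}$ is sharp.

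*Key words:* Nonparametric regression, modality, total curvature, taut string, group fused lasso.

## 1 Curves and modality

### 1.1 Introduction

The taut string method rests on a remarkable fact. The number of local extreme values is not a convex functional, yet it is minimised by solving a convex problem, that of finding the shortest path through a tube. Kovac (2007) looked for approximations that are smooth as well as simple and for this purpose penalised Euclidean length. In his Section 4.2 he applied the penalty to a noisy spiral in the plane. He left open what simplicity means for a curve and whether a short curve is simple. This paper answers these questions.

Counting the extreme values of each coordinate is not enough. Two increasing step functions with different jump points form a staircase in the plane, and its projection on a diagonal oscillates. We therefore count in all directions. By a formula of Fáry (1949) and Milnor (1950), the mean number of interior extreme values is the total curvature divided by $\pi$. Thus a curve is simple exactly when its tangent varies little.

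For $d\ge2$ no method that returns more than a point can avoid all spurious features (Section 2.1). Our first result says that a taut string avoids all but a prescribed fraction. Take confidence balls for successive local means, enlarge them by the factor $1/\sin(\pi\varepsilon/2)$, and pull a string taut through them. If consecutive balls are disjoint, at most a fraction $\varepsilon$ of the monotone stretches of the string are spurious. The constant is sharp and does not depend on the dimension.

We then choose the balls from the data. Suppose that $d\le n$ and that the true curve has bounded length and total curvature. Its mean squared distance from the string is then at most of order $\{(d+\log n)/n\}^{4/5}$, however irregularly it is traversed. The positions $f_i$ themselves are estimated at the rate $n^{-2/3}+(d/n)^{4/5}$. This rate is minimax for $d\ge2$, so for fixed $\varepsilon$ the control of modality costs only a constant factor.

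### 1.2 Previous work

For real-valued data the taut string was studied by Mammen and van de Geer (1997) and Davies and Kovac (2001). Dümbgen and Kovac (2009, Theorem 3.2) show that each of its extreme values is matched by every function in the tube. Lemma 1 below adapts this idea to the case where some extreme values are not matched. The use of the multiresolution criterion as a confidence region is developed in Davies, Kovac and Meise (2009).

The length penalty for vector data is now known as the group fused lasso. Bleakley and Vert (2011) study its change points, and Giacomelli and Łasica (2019) bound its increments by those of the data. Length-constrained principal curves (Kégl et al., 2000) concern unordered data and are known to have finite total curvature (Delattre and Fischer, 2020). In geometry there are bounds for the total curvature of shortest paths on convex surfaces (Bárány, Kuperberg and Zamfirescu, 2003) and of pursuit curves (Alexander, Bishop and Ghrist, 2010). Sullivan (2008) surveys the basic theory. We know of no earlier result for $d\ge2$ that bounds the total curvature of a length-minimising estimate by that of the signal, or that gives the rates of Section 3.

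Several tools are borrowed. Our choice of intervals is a form of wavelet thresholding (Donoho et al., 1995). Its coefficients measure deviation from a segment, as in Jones (1990) and Daubechies, Runborg and Sweldens (2004). Counting jumps by Stein's identity is an idea of Meyer and Woodroofe (2000). Lemma 2 is a crude vector version of the energy estimate of Lifshits and Setterqvist (2015).

Section 2 describes the method and its deterministic properties. Section 3 gives upper and lower bounds for its error. Section 4 treats the length penalty and consistency. All proofs are in Section 5.

## 2 The taut string method for curves

### 2.1 Modality and the multiresolution criterion

Throughout, $n\ge2$ is a power of two and $C$ denotes absolute constants. For a sequence $g=(g_1,\dots,g_k)$ in $\mathbb R^d$ we write $\|g\|^2=\sum|g_i|^2$, and $\bar g_I$ for the mean over an index interval $I$. We identify $g$ with the polygon $g(x)$, $1\le x\le k$, obtained by linear interpolation. Its length is $L(g)$. Its total curvature $K(g)$ is the sum of its turning angles after edges of length zero have been removed.

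Given data $y_1,\dots,y_n$ and $\gamma>0$, we call $f$ *adequate* if

$$|\bar y_I-\bar f_I|\le r_I:=\gamma/\sqrt{|I|}\quad\text{for all intervals } I\subset\{1,\dots,n\}. \tag{1}$$

Probabilities refer to the model

$$y_i=f_i+\xi_i,\qquad \xi_i \text{ independent } N(0,\sigma^2I_d). \tag{2}$$

Let $P_v$ and $E_v$ refer to a uniformly distributed unit vector $v$. For nonzero vectors $a,b$,

$$P_v\{\langle a,v\rangle\langle b,v\rangle<0\}=\angle(a,b)/\pi. \tag{3}$$

A *stretch* of $g$ in direction $v$ is a maximal run of nonzero edges whose inner products with $v$ have the same sign. Let $m_v(g)$ be the number of stretches. By (3),

$$m(g):=E_v\,m_v(g)=1+K(g)/\pi$$

unless $g$ is constant, in which case $m(g)=0$.

An *approximation* is a polygon $p=(p_1,\dots,p_N)$ with distinct consecutive vertices, together with disjoint intervals $I_1<\dots<I_N$. Put $q_j=\bar f_{I_j}$. A stretch from $p_a$ to $p_b$ is *genuine* if

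$$\langle q_b-q_a,v\rangle\big/\langle p_b-p_a,v\rangle\ge1,$$

and *spurious* otherwise. Along a genuine stretch the local means of $f$ move the same way as $p$, and at least as far. Define

$$s_v(p,f)=\max\{\text{number of spurious stretches},\ m_v(p)-m_v(f)\},\qquad s(p,f)=E_v\,s_v(p,f).$$

In particular $m(p)\le m(f)+s(p,f)$.

For $d\ge2$ one cannot ask for $s(p,f)=0$. Let $f_i=iu$ with $|u|=1$. If $p$ is not a point and $s(p,f)=0$, then by (3) all edges of $p$ have direction $u$. These events are disjoint for different $u$, and the laws of the data are equivalent. So for any method they have probability zero for all but countably many $u$.

### 2.2 A string through balls

The end points of the stretches of $p$ are its *turning points*. They are the local maxima and minima of $\langle p_j,v\rangle$, including $j=1$ and $j=N$. We call a maximum *confirmed* if $\langle q_j-p_j,v\rangle\ge0$, and a minimum confirmed if $\langle q_j-p_j,v\rangle\le0$. Let $b_v$ count the unconfirmed turning points, with weight 1 for $j\in\{1,N\}$ and weight 2 otherwise.

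**Lemma 1.** *For every approximation and every $f$ we have $L(q)\le L(f)$, and $s_v(p,f)\le b_v$ for almost all $v$.*

**Theorem 1.** *Let $0<\varepsilon<1$ and $\rho=\sin(\pi\varepsilon/2)$. Let $B_1,\dots,B_N$ be closed balls with centres $c_j$ and radii $R_j>0$ such that consecutive balls are disjoint. Let $p$ be a shortest polygon with $p_j\in B_j$ for all $j$. If $|q_j-c_j|\le\rho R_j$ for all $j$, then*

$$L(p)\le L(f),\qquad s(p,f)\le\varepsilon\, m(p),\qquad (1-\varepsilon)\,m(p)\le m(f). \tag{4}$$

*For every $d\ge2$ the factor $1-\varepsilon$ is the best possible for this $\rho$.*

### 2.3 An algorithm

For $k=3,5$ let $kI$ be the interval with the same centre as $I$ and $k$ times its length, cut off at $1$ and $n$. For a dyadic interval $J$ with $|J|\ge2$ put

$$D_y(J)=\max_{H,A}\ \operatorname{dist}\big(\bar y_H,\,[\bar y_J,\bar y_A]\big).$$

Here $[a,b]$ is the segment from $a$ to $b$, and $H$ is either half of $J$. The interval $A$ is dyadic, has length $|J|$ or $|J|/2$, lies outside $J$ and is adjacent to $H$. If $H$ contains $1$ or $n$ we take $A=J$. Define $D_f(J)$ in the same way. Away from the two ends, these coefficients vanish for forward motion along a line at any varying speed.

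(I) Call $J$ *significant* if $D_y(J)>4r_J$.

(II) Start from $\{1,\dots,n\}$. Halve an interval $I$ whenever $3I$ contains a significant $J$ with $|J|\le|I|$. Call the final intervals the *cells* $I_1<\dots<I_N$.

(III) Let $B_j$ have centre $\bar y_{I_j}$ and radius $R_j=r_{I_j}/\rho$. While two consecutive remaining balls meet, take the leftmost such pair and delete the larger ball, or the right one if the radii are equal. The other ball of the pair is the *successor* of the deleted ball.

(IV) Compute a shortest polygon $p$ through the remaining balls.

Steps (I)–(III) take $O(nd)$ operations. Step (IV) is a second-order cone program (Polishchuk and Mitchell, 2005), and our results refer to an exact minimiser. The approximation consists of $p$ and the cells of the remaining balls.

To obtain fitted values, give each deleted ball the vertex at the end of its chain of successors. This only repeats vertices, and from now on $p(x)$, $1\le x\le N$, is parametrised in this way. Call $x\in[1,N]^n$ *admissible* if $x_1\le\dots\le x_n$ and $|x_i-j|\le1$ for $i\in I_j$. Write $p(x)=(p(x_i))_{i\le n}$.

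(V) Let $\hat f=p(\hat x)$, where $\hat x$ minimises $\|y-p(x)\|$ over admissible $x$.

On a single edge, step (V) is an isotonic regression with bounds. Dynamic programming over the indices at which $x$ passes a vertex therefore solves it in polynomial time.

### 2.4 Simplicity and accuracy

Put

$$\nu(f)=1+\min\Big\{\big(nL(f)^2m(f)^2/\gamma^2\big)^{1/5},\ \big(nL(f)^2/\gamma^2\big)^{1/3}\Big\}.$$

**Theorem 2.** *For all data, all $d\ge1$, $\gamma>0$ and $0<\varepsilon<1$, the following hold for every adequate $f$.*

*(i) The polygon $p$ satisfies (4).*

*(ii) The number of cells satisfies $N\le C\nu(f)$.*

*(iii) There is an admissible $x$ with $\|p(x)-f\|^2\le C\varepsilon^{-2}\gamma^2\nu(f)$.*

Thus one polygon is close to every adequate curve and is nearly as simple as the simplest of them. The algorithm uses neither $L(f)$ nor $m(f)$.

## 3 Rates of convergence

### 3.1 Upper bounds

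**Theorem 3.** *Assume (2) and let $\gamma=\sigma(\sqrt d+\sqrt{6\log n})$. For every $f$, with probability at least $1-2/n$, the curve $f$ is adequate and*

$$\|\hat f-f\|^2\le C\big\{\varepsilon^{-2}\gamma^2\nu(f)+(n\sigma^4L(f)^2)^{1/3}\big\}.$$

In particular $(1-\varepsilon)m(p)$ is a lower confidence bound for $m(f)$ that needs no assumption on $f$.

Let $\mathcal C=\{f:L(f)\le L,\ m(f)\le M\}$. Fix $L,M,\sigma,\varepsilon$ and let $d\le n$. On the event of Theorem 3, uniformly in $d$ and $f\in\mathcal C$,

$$\frac1n\sum_{i=1}^n\operatorname{dist}(f_i,p)^2=O\Big(\Big(\frac{d+\log n}{n}\Big)^{4/5}\Big),\qquad \frac1n\|\hat f-f\|^2=O\Big(n^{-2/3}+\Big(\frac dn\Big)^{4/5}\Big). \tag{5}$$

The first quantity is the error in the path. The second also includes the error in the position along the path.

### 3.2 Lower bounds

A very long curve can pass close to every point, so a lower bound for the first quantity must restrict the length.

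**Theorem 4.** *Fix $L,\sigma>0$ and $M>1$. There are $c>0$ and $n_0$ such that the following hold under (2) for $n\ge n_0$ and $2\le d\le n$.*

*(i) For every curve-valued estimator $\Gamma$ there is $f\in\mathcal C$ such that, with probability at least $c$, either $\Gamma$ is longer than $L$ or $n^{-1}\sum\operatorname{dist}(f_i,\Gamma)^2\ge c\,(d/n)^{4/5}$.*

*(ii) For every estimator $g$ there is $f\in\mathcal C$ such that $n^{-1}\|g-f\|^2\ge c\{n^{-2/3}+(d/n)^{4/5}\}$ with probability at least $c$.*

So the second rate in (5) is optimal. The first is optimal for $d\ge\log n$, and within a factor $(\log n)^{4/5}$ otherwise.

## 4 Further applications

### 4.1 The length penalty

Let $\tilde f$ minimise

$$\Phi(g)=\tfrac12\|y-g\|^2+\lambda L(g).$$

This is the functional of Kovac (2007, Section 4.2) with constant weights. We regard $\tilde f$ as an approximation whose intervals are its maximal intervals of constancy.

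**Theorem 5.** *Assume (2).*

*(i) Let $L\ge\max\{L(f),\sigma\sqrt{d/n}\}$ and $\lambda\ge2(nd^2\sigma^4/L)^{1/3}$. Then*

$$E\,s(\tilde f,f)\le C\,d^{4/3}\,(n^2\sigma^2L)^{1/3}/\lambda.$$

*(ii) Fix $d\ge2$ and $\sigma$, and let $f_i=(i/n,0,\dots,0)$. If $n^{1/3}\log n\le\lambda=o(n)$, then both $\lambda K(\tilde f)/n^{2/3}$ and its reciprocal are bounded in probability.*

For regular real-valued signals, a large multiple of $\sqrt n$ suffices to recover the modality (Davies and Kovac, 2001). Curves need much more. By (10) below, a nonconstant $\tilde f$ can be adequate only if $\lambda\le\gamma\sqrt n$. With $\gamma$ as in Theorem 3, part (ii) shows that even at $\lambda=\gamma\sqrt n$ the estimate of a straight line has total curvature of order $n^{1/6}/\sqrt{\log n}$.

### 4.2 Consistency of the modality

Let $F:[0,1]\to\mathbb R^d$ be continuous with finite length and finite total curvature, and let $f_i=F(i/n)$. As $n$ grows, $m_v(f)$ increases to a limit $m_v(F)$, and $E_v\,m_v(F)<\infty$.

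**Corollary.** *Assume (2) with $d$, $\sigma$ and $F$ fixed. Then $E_v|m_v(g)-m_v(F)|\to0$ in probability in each of the following cases:*

*(a) $g=p$, with $\gamma$ as in Theorem 3 and $1/\log n\le\varepsilon\to0$;*

*(b) $g=\tilde f$, with $\lambda/n^{2/3}\to\infty$ and $\lambda/n\to0$.*

## 5 Proofs

For an approximation with $N\ge2$ vertices, let $T_j$ be the unit direction of $p_{j+1}-p_j$. Put $T_0=T_N=0$ and $w_j=T_{j-1}-T_j$. Then $\langle w_j,v\rangle$ is positive at a local maximum and negative at a local minimum. If $N=1$, then $s(p,f)=m(p)=0$.

### 5.1 Proof of Lemma 1

At each local maximum of $\langle q_j,v\rangle$ choose $i\in I_j$ maximising $\langle f_i,v\rangle$, and at each local minimum choose $i\in I_j$ minimising it. This shows that $m_v(q)\le m_v(f)$. It also shows that the total variation of $\langle q,v\rangle$ is at most that of $\langle f,v\rangle$. Averaging over $v$ gives $L(q)\le L(f)$.

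Call a stretch *safe* if both its end points are confirmed. Safe stretches are genuine. Call a maximal run of unsafe stretches a *gap*. The weight of an unconfirmed point is the number of stretches that end there, and these belong to one gap. So a gap of $k$ stretches carries weight at least $k$, and there are at most $b_v$ spurious stretches.

A gap between two safe stretches carries even weight, hence weight at least $2\lceil k/2\rceil$. Delete all gaps. After each such interior gap of odd length, delete the next safe stretch as well. At least $m_v(p)-b_v$ stretches remain. They are genuine and alternate in sign. Hence $m_v(p)-b_v\le m_v(q)\le m_v(f)$. ∎

### 5.2 Proof of Theorem 1

Since $q_j\in B_j$, we have $L(p)\le L(q)\le L(f)$. Assume $N\ge2$. Consecutive vertices are distinct, so the length is differentiable at $p$, with gradient $w_j$ in $p_j$. If $w_j\ne0$, optimality gives $p_j=c_j-R_jw_j/|w_j|$. Hence $u_j=q_j-p_j$ is nonzero and

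$$\angle(u_j,w_j)\le\arcsin\rho=\pi\varepsilon/2.$$

By (3), each of the two end points is unconfirmed with probability at most $\varepsilon/2$.

Now let $j$ be an interior vertex with turning angle $\theta>0$. Put $\alpha=\angle(T_{j-1},u_j)$ and $\beta=\angle(T_j,u_j)$. The vertex is an unconfirmed turning point exactly when $\langle T_{j-1},v\rangle$ differs in sign from both $\langle T_j,v\rangle$ and $\langle u_j,v\rangle$. For any three signs,

$$2\cdot1\{a\ne b,\ a\ne c\}=1\{a\ne b\}+1\{a\ne c\}-1\{b\ne c\}.$$

By (3), the event therefore has probability $(\theta+\alpha-\beta)/(2\pi)$.

We have $|w_j|=2\sin(\theta/2)$ and $\cos\alpha-\cos\beta=\langle w_j,u_j\rangle/|u_j|>0$. Thus $\beta>\alpha$ and

$$2\sin\frac{\beta-\alpha}2\ \ge\ \cos\alpha-\cos\beta\ \ge\ 2\sin\frac\theta2\cos\frac{\pi\varepsilon}2\ \ge\ 2\sin\frac{(1-\varepsilon)\theta}2.$$

The last step holds because $\sin((1-\varepsilon)t)/\sin t$ increases on $(0,\pi/2]$, since $t\cot t$ decreases there. So $\beta-\alpha\ge(1-\varepsilon)\theta$, and the probability is at most $\varepsilon\theta/(2\pi)$. Summing with the weights gives

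$$E_v\,b_v\le\varepsilon+\varepsilon K(p)/\pi=\varepsilon\, m(p).$$

Lemma 1 now yields (4).

For sharpness it suffices to take $d=2$. Let $R_j=R^j$ and $c_j=((-1)^j(1+R_j),0)$. Every edge must cross the strip of width 2 between the balls. So $p_j=((-1)^j,0)$ is a shortest polygon, and $m(p)=N-1$. With $\varphi=\pi\varepsilon/2$ and $I_j=\{j\}$ put

$$f_j=p_j+R_j\cos\varphi\,\big((-1)^j\cos\varphi,\ \sin\varphi\big).$$

Then $|f_j-c_j|=\rho R_j$. As $R\to\infty$, every turning angle of $f$ tends to $\pi-2\varphi$, so $m(f)\to1+(N-2)(1-\varepsilon)$. Finally let $N\to\infty$. ∎

### 5.3 Proof of Theorem 2

Part (i) follows from (1) and Theorem 1. Write $L=L(f)$ and $m=m(f)$.

*Size of the coefficients.* For an interval $U$, let $L(U)$ and $K(U)$ refer to the restriction of $f$ to $U$. Put

$$\kappa(U)=K(U)+|U\cap\{1,n\}|,\qquad \omega(U)=L(U)\min\{1,\kappa(U)\}.$$

Both increase with $U$. We claim that

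$$D_f(J)\le2\,\omega(3J). \tag{6}$$

If $\kappa(3J)\ge1$ or $L(3J)=0$, this follows from $|\bar f_H-\bar f_J|\le L(3J)$. Otherwise let $T$ be the direction of a nonzero edge in $3J$, and let $\ell_i$ be the arc length measured from the left end of $3J$. All edge directions in $3J$ are within $K(3J)$ of $T$. So on $3J$ we have $f_i=a+\ell_iT+e_i$ with a fixed $a$ and $|e_i|\le L(3J)K(3J)$. Since $\ell_i$ is nondecreasing, $\bar\ell_H$ is a convex combination of $\bar\ell_J$ and $\bar\ell_A$. The same combination of $\bar f_J$ and $\bar f_A$ is within $2L(3J)K(3J)$ of $\bar f_H$. This proves (6).

For each dyadic length $t$ put

$$\nu_t=\sum_{I\text{ dyadic},\,|I|=t}\min\{1,\ \omega(5I)^2/r_I^2\}.$$

If $f$ is constant, all $\nu_t$ vanish. Otherwise we use that the sets $5I$ fall into five families of disjoint intervals. Hence $\sum L(5I)\le5L$ and $\sum\kappa(5I)\le5(K(f)+2)\le5\pi m$. The inequality $\min\{1,z^2\}\le\min\{1,\sqrt z,z\}$ and Cauchy–Schwarz give

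$$\nu_t\le C\min\big\{n/t,\ (Lm/\gamma)^{1/2}t^{1/4},\ (L/\gamma)t^{1/2}\big\}.$$

The first expression decreases geometrically along dyadic $t$, and the other two increase geometrically. It meets them at the two values that appear in $\nu(f)$. Therefore

$$\Big(\sum_t\sqrt{\nu_t}\Big)^2\le C\nu(f). \tag{7}$$

*Number of cells.* By (1), $|D_y(J)-D_f(J)|\le2\sqrt2\,r_J<3r_J$. If $I$ is halved because of $J$, then $3J\subset5I$, and so $2\omega(5I)\ge D_f(J)>r_J\ge r_I$. Thus $N\le1+4\sum\nu_t$, and (7) proves (ii).

*Neighbouring cells.* The lengths of adjacent cells differ by a factor of at most 2. Otherwise some cell $I$ would be adjacent to a halved interval $I'$ with $|I'|\le|I|/2$. Then $3I'\subset3I$, so $I$ would have been halved too.

*The polygon of true means.* Let $q=(\bar f_{I_1},\dots,\bar f_{I_N})$, now using all cells. Refine the partition into singletons by repeatedly halving a longest interval. This preserves the factor 2. So when $J$ is halved, its neighbours have length $|J|$ or $|J|/2$. Each such $J$ lies in a cell and is therefore not significant. Together with (6) this gives

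$$D_f(J)\le\min\{7r_J,\ 2\omega(5J)\}. \tag{8}$$

We undo the refinement one step at a time, starting from the polygon $f$ and the admissible parameters $x_i=i$. Suppose that the halves $H,H'$ are merged into $J$, which has neighbours $A,A'$. The path through $\bar f_A,\bar f_H,\bar f_{H'},\bar f_{A'}$ is then replaced by the path through $\bar f_A,\bar f_J,\bar f_{A'}$. Note that $\bar f_J$ is the midpoint of the old middle edge. Map the old parameter interval to the new one as follows.

- This midpoint goes to the vertex of $J$.
- The vertex of $H$ goes to a nearest point of the edge $[\bar f_A,\bar f_J]$, or to the vertex of $J$ if there is no neighbour $A$. The vertex of $H'$ is treated symmetrically.
- All other vertices go to themselves, and the map is linear between the points listed.

The map is nondecreasing and preserves admissibility. The displacement it causes in $\mathbb R^d$ is affine between the points listed, so it is at most $D_f(J)$. By admissibility, only points with $i\in A\cup J\cup A'\subset3J$ are displaced.

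At the end we have an admissible $x$ with

$$|f_i-q(x_i)|\le\sum_{J:\ i\in3J}D_f(J),$$

where $J$ runs over the merged intervals. For a given length $t$, each $i$ lies in at most three sets $3J$, and each of these has at most $3t$ elements. The triangle inequality over $t$, with (8) and (7), gives

$$\|f-q(x)\|\le\sum_t\Big(9t\sum_{|J|=t}D_f(J)^2\Big)^{1/2}\le21\gamma\sum_t\sqrt{\nu_t}\le C\gamma\sqrt{\nu(f)}.$$

*From $q$ to $p$.* Radii do not increase along a chain of successors. Suppose that a ball is deleted in favour of a ball $B$ of equal radius. Then $B$ is the left ball of the leftmost meeting pair. While $B$ remains, no ball to its left is deleted, and $B$ does not meet its left neighbour. So $B$ can later be deleted only in favour of a strictly smaller ball.

Each radius therefore occurs at most twice in a chain. Distinct radii differ by a factor of at least $\sqrt2$. Adding diameters gives $|p_j-\bar y_{I_j}|\le4R_j/(1-2^{-1/2})\le14R_j$, and hence $|p_j-q_j|\le15R_j$.

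Let $\Lambda_j(z)=(1-|z-j|)_+$. Then $p(x_i)-q(x_i)=\sum_j\Lambda_j(x_i)(p_j-q_j)$. For any admissible $x$, the weight $\Lambda_j(x_i)$ vanishes outside $I_{j-1}\cup I_j\cup I_{j+1}$, a set of at most $5|I_j|$ indices. By convexity and $\rho\ge\varepsilon$,

$$\|p(x)-q(x)\|^2\le\sum_j5|I_j|(15R_j)^2\le C\varepsilon^{-2}\gamma^2N. \tag{9}$$

With (ii) this proves (iii). ∎

### 5.4 Proof of Theorem 3

By Gaussian concentration, each interval violates (1) with probability at most $n^{-3}$. So $f$ is adequate with probability at least $1-1/n$, and we work on this event. Write $L=L(f)$, and let $V$ be the expression in braces in the theorem.

For admissible $x$, the sequence $i\mapsto\Lambda_j(x_i)$ is unimodal with values in $[0,1]$. Its upper level sets are intervals of length at most $5|I_j|$. Integrating (1) over the levels gives $|\sum_i\Lambda_j(x_i)\xi_i|\le\gamma\sqrt{5|I_j|}$. Hence

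$$|\langle\xi,p(x)-q(x)\rangle|\le C\varepsilon^{-1}\gamma^2N\le CV.$$

Now fix any partition into $N$ dyadic intervals. Let $q$ be its polygon of true means, and let $G$ be the set of all $q(x)$ with $x$ nondecreasing. This set is not random. Since $L(q)\le L$, parametrisation by arc length shows that $G$ is a 1-Lipschitz image of a set of nondecreasing vectors in $[0,L]^n$. Those vectors have metric entropy at most $CL\sqrt n/u$ at radius $u$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

Let $t=2^k\sigma$ with $k\ge0$ an integer. Dudley's entropy bound and Gaussian concentration give

$$\sup_{g\in G,\ \|g-f\|\le t}|\langle\xi,g-f\rangle|\le C\sigma(L\sqrt n\,t)^{1/2}+C\sigma t\sqrt{\log n+N+k}$$

except with probability $n^{-1}e^{-3N-k}$. There are at most $4^N$ dyadic partitions with $N$ intervals. So the bound holds for all partitions and all $k$ with probability at least $1-1/n$.

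By Young's inequality and $k\le t/\sigma$, the right side is at most

$$t^2/32+C\{(n\sigma^4L^2)^{1/3}+\sigma^2(\log n+N)\}.$$

Choose the smallest $t\ge\|g-f\|$, so that $t^2\le4\|g-f\|^2+\sigma^2$. For the partition of step (II) and all admissible $x$ we obtain

$$|\langle\xi,q(x)-f\rangle|\le\tfrac18\|q(x)-f\|^2+CV.$$

With (9) it follows that $|\langle\xi,p(x)-f\rangle|\le\frac14\|p(x)-f\|^2+CV$.

Let $x^*$ be the parameter vector of Theorem 2(iii). Since $\|y-\hat f\|\le\|y-p(x^*)\|$,

$$\|\hat f-f\|^2\le\|p(x^*)-f\|^2+2\langle\xi,\hat f-p(x^*)\rangle\le\tfrac12\|\hat f-f\|^2+CV.\qquad∎$$

### 5.5 Proof of Theorem 4

(i) Let $k$ be the largest power of two not exceeding $(n/d)^{1/5}$. Put

$$\ell=L/2,\qquad w=\ell/k,\qquad R=a/k^2,\qquad \eta=bR,\qquad b=e^{-16}/320,$$

where $a>0$ is small in terms of $L,M,\sigma$. Let $\theta_1,\dots,\theta_k$ be independent and uniform on the ball of radius $R$ in $\mathbb R^{d-1}$.

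Divide $[0,\ell]$ into $k$ pieces of width $w$. On piece $j$ let $h$ be the trapezoid that vanishes at the ends and equals $\theta_j$ on the middle half. Put $f_i=(i\ell/n,\,h(i\ell/n))$. Then $L(f)\le\ell+2a$ and $K(f)\le16kR/w=16a/\ell$. So $f\in\mathcal C$ for small $a$. For small $a$ and large $n$ we also have $\ell/n\le\eta\le w/40$.

The middle half of piece $j$ contains at least $n/(2k)$ points $i\ell/n$. Say that $\Gamma$ *covers* $\theta$ on piece $j$ if at least $n/(4k)$ of the corresponding points $(i\ell/n,\theta)$ lie within $\eta$ of $\Gamma$. Among these we can then select at least $w/(20\eta)\ge2$ points that are more than $4\eta$ apart. The balls of radius $2\eta$ around them are disjoint and lie in the open slab over piece $j$. As $\Gamma$ is connected, it has length at least $\eta$ in each ball, and so at least $w/20$ in their union.

Values of $\theta$ more than $4\eta$ apart give disjoint unions. If $\Gamma$ has length at most $4w$ in the slab, the covered values therefore lie in at most 80 balls of radius $4\eta$.

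Let $A_j$ be the event that $\Gamma$ has length at most $4w$ in slab $j$ and covers $\theta_j$ there. Let $P$ be the joint law of $(\theta,y)$. Let $Q$ be their joint law when $y$ is generated with $0$ in place of $\theta_j$. Then

$$Q(A_j)\le80(4b)^{d-1}\le e^{-16(d-1)},\qquad \mathrm{KL}(P,Q)\le\frac{nR^2}{2k\sigma^2}\le\frac{16a^2d}{\sigma^2}\le d-1$$

for small $a$. Fano's inequality, in the form $P(A)\log(1/Q(A))\le\mathrm{KL}(P,Q)+\log2$, gives $P(A_j)\le1/8$.

So with probability at least $1/2$, at most $k/4$ of the $A_j$ occur. If $\Gamma$ has length at most $L=2kw$, then at least $k/2$ slabs carry length at most $4w$. In that case at least $k/4$ of the $\theta_j$ are not covered, and

$$n^{-1}\sum\operatorname{dist}(f_i,\Gamma)^2\ge\eta^2/16\ge c\,(d/n)^{4/5}.$$

Some fixed value of $\theta$ attains at least the average probability.

(ii) Projecting $g$ on the convex set $\{L(\cdot)\le L\}$ does not increase its error. Hence (i) gives the term $(d/n)^{4/5}$.

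The other term comes from the usual argument for monotone signals. Take $k\asymp n^{1/3}$ equal blocks. On block $j$ let $f$ have first coordinate $a(j+\theta_j)/k$ and all other coordinates zero, where the $\theta_j\in\{0,1\}$ are independent and uniform. For small $a$ these curves lie in $\mathcal C$. Changing one $\theta_j$ gives divergence $na^2/(2\sigma^2k^3)$, so for small $a$ any guess of $\theta_j$ is wrong with probability at least $1/4$. Guess by the alternative nearer to $g$ on the block. With probability at least $1/8$, at least $k/8$ guesses are wrong, and then $n^{-1}\|g-f\|^2\ge a^2/(32k^2)$. The larger of the two lower bounds is at least half their sum. ∎

### 5.6 Proof of Theorem 5

Put $\tau^2=d\sigma^2$.

**Lemma 2.** *For every $\delta>0$ we can write $\xi=a+b$, where $\sum_{i\le n}b_i=0$, $|\sum_{i\le k}b_i|\le\delta$ for all $k$, and $E\|a\|^2\le C(\tau^2+n\tau^4/\delta^2)$. In particular $\langle\xi,h\rangle\le\|a\|\|h\|+\delta L(h)$ for all $h$.*

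*Proof.* For dyadic $I$ let $Z_I$ be the largest norm of a sum of $\xi_i-\bar\xi_I$ over an initial segment of $I$. Starting from $\{1,\dots,n\}$, halve $I$ whenever $Z_I>\delta$. Let $a$ equal $\bar\xi_I$ on each final interval. Then $b=\xi-a$ has the stated properties, and

$$\|a\|^2=n|\bar\xi|^2+\sum_{I\text{ halved}}|\zeta_I|^2,$$

where $\zeta_I\sim N(0,\sigma^2I_d)$ is the Haar coefficient of $I$. Doob's inequality gives $EZ_I^8\le C(|I|\tau^2)^4$. Using $1\{Z_I>\delta\}\le Z_I^4/\delta^4$ and Cauchy–Schwarz,

$$E\,|\zeta_I|^21\{Z_I>\delta\}\le C\tau^2\min\{1,\ (|I|\tau^2/\delta^2)^2\}.$$

Sum over the $n/t$ intervals of each dyadic length $t$. The last claim is summation by parts. ∎

**Part (i).** The minimiser $\tilde f$ is characterised by the following conditions on $U_k=\sum_{i\le k}(\tilde f_i-y_i)$:

$$U_n=0,\qquad |U_k|\le\lambda,\qquad U_k=\lambda\frac{\tilde f_{k+1}-\tilde f_k}{|\tilde f_{k+1}-\tilde f_k|}\ \text{ if }\tilde f_{k+1}\ne\tilde f_k. \tag{10}$$

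Let $I_1,\dots,I_N$ be its intervals of constancy and $p_j$ its values. Put $X_j=\sum_{i\in I_j}\xi_i$. Then (10) gives

$$|I_j|\,(q_j-p_j)=\lambda w_j-X_j. \tag{11}$$

Let $T$ be the direction of an edge at $p_j$, and put $z=X_j/\lambda$. At a turning point $|\langle w_j,v\rangle|\ge|\langle T,v\rangle|$. If the point is unconfirmed, (11) therefore implies $|\langle z,v\rangle|>|\langle T,v\rangle|$. For $|z|<1$ this has probability

$$\angle(T+z,T-z)/\pi\le(2/\pi)\arcsin|z|\le|z|,$$

and for $|z|\ge1$ the bound $|z|$ is trivial. Lemmas 1 and 2 give

$$s(\tilde f,f)\le\frac2\lambda\sum_j|X_j|\le\frac2\lambda\big(2\delta N+\sqrt n\,\|a\|\big). \tag{12}$$

Take $\delta=(n\tau^4/L)^{1/3}$. The assumptions say that $\delta\le\tau\sqrt n$ and $\lambda\ge2\delta$. In particular $E\|a\|^2\le C\delta L$. From $\Phi(\tilde f)\le\Phi(f)$ and Lemma 2,

$$\tfrac12\|\tilde f-f\|^2+(\lambda-\delta)L(\tilde f)\le(\lambda+\delta)L+\|a\|\|\tilde f-f\|. \tag{13}$$

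Hence $\delta L(\tilde f)\le3\delta L+\|a\|^2/2$, and $EL(\tilde f)\le CL$.

Let $f^*$ be the minimiser for the noiseless data $f$. Then $L(f^*)\le L$. Put $h=\tilde f-f^*$. Proximal maps are firmly nonexpansive, so $\|h\|^2\le\langle\xi,h\rangle$. Lemma 2 then gives $\langle\xi,h\rangle\le\|a\|^2+2\delta L(h)$. Thus

$$E\|\tilde f-f^*\|^2\le E\langle\xi,h\rangle\le C\delta L. \tag{14}$$

Consider the sequences $g$ for which each increment is a multiple of the corresponding increment of $\tilde f$. They form a space of dimension $d+N-1$. By (10), the data $y+tg$ have minimiser $\tilde f+tg$ for small $|t|$. The map $y\mapsto\tilde f$ is Lipschitz and monotone, so its divergence is at least $N$ wherever it is differentiable. Stein's identity and (14) give

$$EN\le\sigma^{-2}E\langle\xi,h\rangle\le C\delta L/\sigma^2. \tag{15}$$

Insert this in (12), and use $\delta^2L/\tau^2=\sqrt{n\delta L}=(n^2\tau^2L)^{1/3}$. This proves (i).

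**Part (ii).** Since $m(f)=1$, we have $K(\tilde f)\le\pi s(\tilde f,f)$, and (i) gives the upper bound. For the lower bound we show that the first coordinate nearly determines where $\tilde f$ jumps. The noise in the second coordinate then forces it to turn.

Split vectors into their first coordinate and the rest, as in $y=(y^1,y^\perp)$. Let $g$ be the real-valued minimiser for the data $y^1$. It is independent of $\xi^\perp$.

*Step 1: $\tilde f$ is close to $(g,0)$.* The inequality $\Phi(\tilde f)\le\Phi((g,0))$ and strong convexity of the real-valued problem give

$$\tfrac12\|\tilde f-(g,0)\|^2+\lambda\{L(\tilde f)-L(\tilde f^1)\}\le\langle\xi^\perp,\tilde f^\perp\rangle.$$

Apply Lemma 2 to $\xi^\perp$, this time with $\delta=(n\lambda)^{1/4}$. By Minkowski's inequality $L(\tilde f^\perp)^2\le L(\tilde f)^2-L(\tilde f^1)^2$. Hence

$$\delta L(\tilde f^\perp)\le\lambda\{L(\tilde f)-L(\tilde f^1)\}+\delta^2L(\tilde f)/(2\lambda).$$

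It follows that

$$E\|\tilde f-(g,0)\|^2\le4E\|a\|^2+2\delta^2EL(\tilde f)/\lambda=O(\sqrt{n/\lambda})=o(n^{1/3}). \tag{16}$$

*Step 2: $g$ is monotone.* Suppose that $g$ has a decreasing stretch from the interval $I$ to the interval $I'$. The mean of $f^1$ over $I'$ exceeds its mean over $I$ by at least $(|I|+|I'|)/(2n)$. By (11), one of the two intervals, of length $t$ say, has a noise mean of modulus greater than

$$\lambda/t+t/(2n)\ge\lambda^{3/4}(2n)^{-1/4}t^{-1/2}\ge2^{-1/4}(\log n)^{3/4}t^{-1/2}.$$

By a union bound over all intervals, the probability of this tends to zero.

*Step 3: $g$ has many large jumps.* By (10), the noiseless real-valued minimiser is $i/n$ truncated above and below, with each truncation changing the sum by $\lambda$. Since $\lambda=o(n)$, it equals $i/n$ for $n/4<i\le3n/4$ when $n$ is large.

Fix $\eta>0$. By Step 2, and by (14) and (15) with $d=1$, there is a constant $A$ such that for large $n$ the following hold with probability at least $1-\eta$. The sequence $g$ is nondecreasing, it has at most $An^{1/3}$ jumps, and

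$$\sum_{n/4<i\le3n/4}(g_i-i/n)^2\le An^{1/3}.$$

Condition on such a $y^1$. Put $B=4\sqrt{80A}$ and $t=\lceil Bn^{2/3}\rceil$. The middle half contains $W\ge n^{1/3}/(20B)$ disjoint windows, each made of nine blocks of $t$ indices. At least $W/2$ windows are *good*, meaning that both the number of jumps and the sum of $(g_i-i/n)^2$ in the window are at most $80AB$.

Every block of a good window contains an index with $|g_i-i/n|\le(80AB/t)^{1/2}\le t/(4n)$. So $g$ rises by at least $t/(2n)$ within blocks 2–4, and again within blocks 6–8. Each of these two ranges contains a jump of size at least $\Delta=n^{-1/3}/(160A)$. Fix such jump positions $k<k'$. They satisfy $k'-k\ge t$.

*Step 4: $\tilde f$ turns between these jumps.* Let $r=\lfloor t/1000\rfloor$. Choose a constant $0<\chi\le\sigma^2/36$ with $\chi<r\Delta^2/2$ for large $n$. Call a window *clean* if it contributes at most $\chi$ to $\|\tilde f-(g,0)\|^2$.

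If $\tilde f$ were constant on $\{k-r+1,\dots,k+r\}$, monotonicity of $g$ would force a contribution of at least $r\Delta^2/2$. So in a clean good window, $\tilde f$ has jumps at positions $l,l'$ with $|l-k|<r$ and $|l'-k'|<r$. By Cauchy–Schwarz, its second coordinates sum over $(l,l']$ to at most $\sqrt{9t\chi}\le\sigma\sqrt t/2$ in modulus.

Call a good window *noisy* if the second coordinates of $\xi$ sum over $(l,l']$ to at least $\sigma\sqrt t$ in modulus for all $l,l'$ with $|l-k|<r$ and $|l'-k'|<r$. Given $y^1$, these events are independent across windows. By Kolmogorov's inequality each has probability at least

$$P(|N(0,1)|\ge2)-16r/t>0.029.$$

So with conditional probability tending to one, at least $W/100$ good windows are noisy. By (16), the number of windows that are not clean is $o_P(n^{1/3})$. Hence with probability at least $1-\eta-o(1)$ there are $W/200$ windows that are good, clean and noisy.

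In each of them $|U_{l'}-U_l|\ge\sigma\sqrt t/2$. By (10), the polygon turns by at least $\sigma\sqrt t/(2\lambda)$ within the window. Thus

$$K(\tilde f)\ge W\sigma\sqrt t/(400\lambda)\ge c\,n^{2/3}/\lambda,$$

where $c>0$ depends only on $A$ and $\sigma$. ∎

### 5.7 Proof of the Corollary

We have $E_v(m_v(g)-m_v(F))_+\le s(g,f)$. In case (a) this is at most $\varepsilon m(f)/(1-\varepsilon)$ whenever $f$ is adequate. In case (b) it tends to zero in mean by Theorem 5(i).

In both cases there is a sequence $g'$ of $n$ points, lying in order on $g$, with $\|g'-f\|^2=o_P(n)$. This follows from Theorem 2(iii) and from (13) respectively. Fix $v$ and a finite $k\le m_v(F)$. By continuity there are $k+1$ disjoint time intervals of positive length on which $\langle F,v\rangle$ is alternately higher and lower by a positive margin. With probability tending to one, each contains an index where $|g'_i-f_i|$ is less than half this margin. Then $m_v(g)\ge k$. Dominated convergence gives $E\,E_v(m_v(F)-m_v(g))_+\to0$. ∎

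## 6 Conclusions

Minimising length controls modality for curves in any dimension. With suitably enlarged confidence balls, all but a prescribed fraction of the monotone stretches are genuine. For bounded length and total curvature and $2\le d\le n$, the resulting estimate attains the minimax rate. The length penalty with constant weight also controls modality, but it needs a much larger weight for curves than for functions.

Some limits should be noted. The string is compared with all adequate curves, but we do not claim that its own fitted values satisfy (1). It is smooth only in the sense that its total curvature is controlled. Theorem 5 does not cover weights chosen by local squeezing. The constants in the error bounds have not been optimised, and we have not tested the method numerically.
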